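# How much of the norm survives a random projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random projection $S:\mathbb R^n\to\mathbb R^m$ sends a vector $X$ with i.i.d. entries to a vector whose squared norm again has Gaussian fluctuations. We ask how much of the fluctuation of $\|X\|^2$ can be recovered from $S$ and $SX$. When $m/n\to\alpha$, we prove that the conditional law of $\|X\|^2$ is asymptotically normal with variance $nV$, where
$$V=\mathbb E\operatorname{Var}(x^2\mid y)-\frac{\big(\mathbb E\operatorname{Cov}(x^2,z^2\mid y)\big)^2}{\mathbb E\operatorname{Var}(z^2\mid y)-2\alpha}$$
and $y=x+\sqrt\tau z$ is an explicit scalar Gaussian channel. This holds for all but countably many $\alpha\in(0,1)$ and for a class of positive densities that need not be log-concave. If any Gaussian noise is added to the sketch, a version holds for every entry law with four moments. The limit is the same for all i.i.d. sub-Gaussian matrices.

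## 1 Introduction

Large data sets are often kept only as sketches. A vector $X\in\mathbb R^n$ is multiplied by a random $m\times n$ matrix $S$, the product is stored, and $X$ is discarded. The Johnson–Lindenstrauss lemma [10] justifies this by showing that $\|SX\|^2/m$ is close to $\|X\|^2$. But if $X$ has i.i.d. entries of mean zero and variance one, we know that $\|X\|^2\approx n$ before seeing any sketch. What remains to be learned is a fluctuation of size $\sqrt n$.

Duan, Popescu and Matzinger [5] studied the fluctuations of the projected norm. With $\sigma^2=\mathbb Ex_1^4-1$, they proved
$$\frac{\|SX\|^2-mn}{\sqrt{\sigma^2m^2n+2mn^2}}\longrightarrow\mathcal N(0,1)\qquad(m,n\to\infty,\ m/n\to0).$$
So both norms have Gaussian fluctuations, but these are different Gaussians. Their variance formula and the identity $\operatorname{Cov}(\|SX\|^2,\|X\|^2)=\sigma^2mn$ show that, when $m/n\to\alpha$, the squared correlation tends to
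$$\frac{\alpha\sigma^2}{\alpha\sigma^2+2}.\tag{1.1}$$

The owner of the sketch knows much more than its length. This suggests a question: **what is the conditional distribution of $\|X\|^2$ given $S$ and $SX$?**

For Gaussian $X$ the unseen part of the squared norm is an independent $\chi^2_{n-m}$ variable. Sao [15] uses this decomposition to find exact limits of distance recovery in Gaussian models. Other entry laws have no such decomposition, and the answer requires a one-dimensional model.

### 1.1 The scalar channel

Throughout, the entries of $X$ are i.i.d. with law $\mu$, of mean zero, variance one and finite fourth moment. The entries of $S$ are i.i.d. and sub-Gaussian, of mean zero and variance one. We observe $S$ and
$$Y=AX+\sqrt\Delta\,W,\qquad A=S/\sqrt m,\qquad W\sim\mathcal N(0,I_m),$$
where $X,S,W$ are independent and $\Delta\ge0$. Noise is needed to include discrete laws: if $\mu$ is discrete and $S$ is Gaussian, one exact measurement determines $X$.

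Let $y=x+\sqrt\tau z$, with $x\sim\mu$ and $z\sim\mathcal N(0,1)$ independent. Let $I(\tau)$ be the mutual information of $x$ and $y$, and put
$$\mathcal R(\tau)=I(\tau)+\frac\alpha2\Big(\log\tau+\frac\Delta\tau\Big).$$
Call $(\alpha,\Delta)$ *regular* if $\mathcal R$ has a unique minimizer, which we then denote by $\tau$. Since $I'(\tau)=-\mathbb E\operatorname{Var}(x\mid y)/(2\tau^2)$, every minimizer satisfies
$$\mathbb E\operatorname{Var}(z\mid y)=\alpha(1-\Delta/\tau).\tag{1.2}$$
The minimum is concave in each of $\alpha$ and $\Delta$, and different minimizers give different slopes. Hence, with either parameter fixed, uniqueness fails for at most countably many values of the other. Minimizers are continuous at regular points.

We use the following known formula. It was predicted by Tanaka [17] and Guo and Verdú [9], and proved under various hypotheses in [3, 14]. The version below is the linear case of the main theorem of Barbier, Krzakala, Macris, Miolane and Zdeborová [2].

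**Lemma 1 (Replica formula).** *If $\Delta>0$ and $m/n\to\alpha\in(0,\infty)$, then*
$$\frac1nI(X;Y\mid S)\longrightarrow\min\mathcal R-\frac\alpha2(1+\log\Delta).$$

The decoupling principle of [9] says that each coordinate of $X$ behaves as if observed through the scalar channel. For $F=\sum_if(x_i)$, this suggests the conditional variance $n\,\mathbb E\operatorname{Var}(f(x)\mid y)$. That guess is wrong, because the $n^2$ small covariances between coordinates contribute at the same order. Define
$$v_f=\mathbb E\operatorname{Var}(f(x)\mid y),\qquad c_f=\mathbb E\operatorname{Cov}(f(x),z^2\mid y),$$
$$D=\mathbb E\operatorname{Var}(z^2\mid y)-2\alpha+\frac{4\alpha\Delta}\tau,\qquad V(f)=v_f-\frac{c_f^2}{D}.\tag{1.3}$$
We prove that, conditionally on $(S,Y)$,
$$\frac{F-\mathbb E[F\mid S,Y]}{\sqrt n}\longrightarrow\mathcal N(0,V(f)).$$
The norm is the case $f(x)=x^2$.

The closest earlier results that we know are the following. Dicker [4] gave asymptotically normal quadratic estimators of the signal norm. Fan, Ko, Loureiro, Lu and Shen [8] studied learning the prior at leading order. The cavity central limit theorems of Talagrand [16] concern high temperature, and those of Lee, Deb and Mukherjee [11] concern linear statistics at low signal-to-noise ratio. Our result needs neither weak interaction nor log-concavity.

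In Section 2 we show that the posterior residual concentrates, and we expand a posterior mean of size $\sqrt n$ with error $o(1)$. In Section 3 we derive the central limit theorem, first with noise (Theorem 1) and then without (Theorem 2). Section 4 lists what remains open.

## 2 Concentration and stability of the posterior

In this section $\Delta=1/t>0$. Put $U=AX$ and $Z_t=tU+B_t$, where $B$ is an independent Brownian motion, and take $Y=Z_t/t$. Write $\langle\cdot\rangle_t$ and $\operatorname{Cov}_t$ for expectation and covariance given $A$ and $(Z_r)_{r\le t}$. The posterior of $X$ depends only on $(A,Y)$. We omit $t$ when it is clear. Covariances of complex variables are bilinear.

The process $\hat B_t=Z_t-\int_0^t\langle U\rangle_r\,dr$ is a Brownian motion. For square-integrable $G=G(X)$, the filtering equation is
$$d\langle G\rangle_t=\operatorname{Cov}_t(G,U)\cdot d\hat B_t.$$
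With $C_t=\operatorname{Cov}_t(U)$, the Itô isometry gives
$$\int_0^\infty\mathbb E|\operatorname{Cov}_t(G,U)|^2dt\le\mathbb E|G|^2,\qquad\int_0^\infty\mathbb E\|C_t\|_F^2\,dt\le n.\tag{2.1}$$
This use of stochastic localization is due to Eldan [7]; see also [6].

Define the normalized residual and its posterior mean by
$$\xi=t(Y-U)/\sqrt m,\qquad\bar\xi=\langle\xi\rangle.$$
Unconditionally, $\xi\sim\mathcal N(0,tI_m/m)$. Let $p$ be the density of $Y$ given $A$, and let $g$ be a new independent column of $S$. For $u\in\mathbb R$ put
$$L(u)=\frac{p(Y+ug/\sqrt m)}{p(Y)}=e^{-tu^2|g|^2/2m}\langle e^{-ug\cdot\xi}\rangle.\tag{2.2}$$
Then $\mathbb EL(u)=1$.

**Lemma 2.** *If $m/n\to\alpha$ and $(\alpha,1/t)$ is regular, then $|\bar\xi|^2\to1/\tau$ in $L^1$.*

**Proof.** Let $\iota_t$ be the logarithm of the density of $Y$ given $(A,X)$, minus $\log p(Y)$. Its mean is $I(X;Y\mid S)$, and Itô's formula gives
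$$\iota_t=\frac12\int_0^t|U-\langle U\rangle_r|^2dr+\int_0^t(U-\langle U\rangle_r)\cdot dB_r.\tag{2.3}$$
The function $E_m(t)=\mathbb E|U-\langle U\rangle_t|^2/m$ is nonincreasing. By Lemma 1 its integral converges, and at a regular point the limit has derivative $E=1/t-1/(t^2\tau)$. Therefore
$$E_m(t)\to E,\qquad\lim_{\delta\to0}\limsup_m|E_m(t+\delta)-E|=0.\tag{2.4}$$

We next check that $\operatorname{Var}\iota_t=O(m)$; a bound of this kind is also used in [14]. Up to a constant, $\iota_t=-|W|^2/2-\log p(Y)$. Adding an entry $x$ with column $g$ changes $\log p(Y)$ by
$$\log\int L(x-x')\,\mu(dx').$$
The positive part has an exponential tail, since $\mathbb EL=1$. By Jensen's inequality, the expression is at least $-x\,g\cdot\bar\xi-(x^2+1)t|g|^2/2m$. It is therefore bounded in $L^2$. The gradient of $\log p(Y)$ in $W$ is $-\langle W\rangle$. The Efron–Stein and Gaussian Poincaré inequalities now give the variance bound.

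By (2.3), the variance of $(m\delta)^{-1}\int_t^{t+\delta}|U-\langle U\rangle_r|^2dr$ tends to zero for fixed $\delta$. Moreover,
$$\mathbb E|\langle U\rangle_r-\langle U\rangle_t|^2/m=E_m(t)-E_m(r).$$
Letting $\delta\to0$ and using (2.4), we obtain $|U-\langle U\rangle_t|^2/m\to E$ in $L^1$. Finally,
$$|\bar\xi|^2=\langle|\xi|^2\rangle-\langle|\xi-\bar\xi|^2\rangle\longrightarrow t-t^2E=1/\tau.\qquad\blacksquare$$

The remaining estimates hold after averaging over parameters. A *window* is a nondegenerate compact rectangle $J\subset(0,\infty)^2$. Draw $(\beta,t)$ uniformly from $J$ and take $n=\lfloor\beta m\rfloor$. The pair $(1/\beta,1/t)$ is almost surely regular, and $\tau$ denotes its minimizer. Expectations and probabilities now include this draw. The symbols $O$, $O_P$ and $o_P$ refer to $m\to\infty$ with $J$ fixed.

Let $G=G_{m,n}(X)$ be any function with $|G|\le\sqrt m$. Put
$$a=\operatorname{Cov}(G,\xi)=-\frac t{\sqrt m}\operatorname{Cov}(G,U),\qquad\Pi=a\cdot\bar\xi,\qquad\Theta=\operatorname{Cov}(G,|\xi|^2).$$
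By (2.1) and Cauchy–Schwarz,
$$\mathbb E|a|^2=O(1),\qquad\mathbb E\|\operatorname{Cov}(\xi)\|_F^2=O(1/m),\qquad\mathbb E[|\Theta|^2\mid\beta,t]\le2t^2.\tag{2.5}$$
The next two lemmas are linear in $G$, so we prove them for real $G$.

**Lemma 3.** *Fix $h>0$ and let $0\le\delta=\delta(t)\le h/m$. Then*
$$\langle G\rangle_{t+\delta}-\langle G\rangle_t=\operatorname{Cov}_t(G,U)\cdot\big(Z_{t+\delta}-Z_t-\delta\langle U\rangle_t\big)+o_P(1).$$

**Proof.** Put $k_r=\operatorname{Cov}_r(G,U)/\sqrt m$ and $t'=t+h/m$. The product rule, applied to $\langle GU\rangle_r-\langle G\rangle_r\langle U\rangle_r$, shows that
$$N_r=k_r+\int_t^rC_sk_s\,ds$$
is a martingale. By (2.1), Cauchy–Schwarz and the averaging over $t$,
$$\mathbb E\int_t^{t'}|C_sk_s|\,ds=O(m^{-1/2}).$$

Let $\Gamma(k)=\sqrt{1+|k|^2}$. In $\mathbb E\Gamma(k_{t'})-\mathbb E\Gamma(k_t)$, the averages over $t$ cancel except on two intervals of length $h/m$. This difference is therefore $O(m^{-1/2})$, by (2.1). Since $\Gamma$ is Lipschitz and $N$ is a martingale,
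$$\mathbb E\big[\Gamma(N_{t'})-\Gamma(k_t)-\nabla\Gamma(k_t)\cdot(N_{t'}-k_t)\big]=O(m^{-1/2}).$$
The integrand is nonnegative. On $\{|k_t|\le K\}$ it is at least $c_K\min(d,d^2)$, where $d=|N_{t'}-k_t|$. As $|k_t|$ is tight, Doob's inequality yields
$$\sup_{t\le r\le t'}|k_r-k_t|=o_P(1).$$

Thus $\sqrt m\int_t^{t+\delta}(k_r-k_t)\cdot d\hat B_r$ has quadratic variation $o_P(1)$ and tends to zero in probability. Finally, $\hat B_{t+\delta}-\hat B_t$ differs from $Z_{t+\delta}-Z_t-\delta\langle U\rangle_t$ by at most
$$\delta\sup_{t\le r\le t'}|\langle U\rangle_r-\langle U\rangle_t|=O_P(1/m),$$
again by (2.1). This is negligible, because $|\operatorname{Cov}_t(G,U)|=O_P(\sqrt m)$. ∎

We can now describe the effect of moving $Y$ along a new column. Put $\tilde G=G-\langle G\rangle$ and
$$\zeta=g\cdot\bar\xi,\qquad\phi(u)=\frac{\langle\tilde Ge^{-ug\cdot\xi}\rangle}{\langle e^{-ug\cdot\xi}\rangle}.$$
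So $\phi(u)$ is the change in the posterior mean of $G$ when $Y$ is replaced by $Y+ug/\sqrt m$.

**Lemma 4.** *For every fixed $u$,*
$$\mathbb E\big|L(u)-e^{-u\zeta-u^2/2\tau}\big|\to0,\qquad\phi(u)=-u\,a\cdot g+\frac{u^2}2(\Theta-2\Pi)+o_P(1).$$

**Proof.** Assume $u\ne0$. Let $\Lambda$ be the logarithmic moment generating function of $g_1$, and set
$$e_g(\xi)=\prod_{j=1}^m\exp\big(\lambda_jg_j-\Lambda(\lambda_j)\big),\qquad\lambda=-u\xi.$$
Call a vector *flat* if its squared length is at most $2t$ and all its coordinates have modulus at most $m^{-0.45}$. With probability tending to one, $\bar\xi$ and $\bar\xi+a/\sqrt m$ are flat.

Outside an event of probability smaller than every power of $1/m$, the Gaussian vector $\xi$ is flat and $|\sum_j\xi_j^3|\le m^{-0.9}$. That event can be ignored in the posterior averages below, since the products over $j$ that occur have $L^2(g)$ norm at most $e^{C|\xi|^2}$. We proceed in four steps.

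**(1) Observables of order one.** For flat vectors,
$$\mathbb E_g\,e_g(\xi)e_g(\xi')=\exp(u^2\xi\cdot\xi'+o(1)).$$
Let $\xi^1,\xi^2$ be independent posterior samples. By (2.5) and Lemma 2, the quantities $\xi^1\cdot\xi^2$, $\xi^1\cdot\bar\xi$ and $|\bar\xi|^2$ all tend to $1/\tau$ in probability. Let $H$ be independent of $g$, with $\mathbb E\langle H^2\rangle=O(1)$. Expanding $\mathbb E_g\langle H(e_g(\xi)-e_g(\bar\xi))\rangle^2$ and applying Cauchy–Schwarz gives
$$\langle He_g\rangle=\langle H\rangle e_g(\bar\xi)+o_P(1),\qquad e_g(\bar\xi)=e^{-u\zeta-u^2/2\tau}+o_P(1).\tag{2.6}$$

We need the finer statement
$$\langle\tilde Ge_g\rangle=e_g(\bar\xi)\,(-u\,a\cdot g-u^2\Pi)+o_P(1).\tag{2.7}$$
Define a signed measure $\nu$, of total variation at most $4\sqrt m$, by
$$\int h\,d\nu=\langle\tilde G\,h(\xi)\rangle-\sqrt m\,\big[h(\bar\xi+a/\sqrt m)-h(\bar\xi)\big].$$
By Taylor's formula, (2.7) is equivalent to $\int e_g\,d\nu=o_P(1)$.

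**(2) A Gaussian column.** In this step $g$ is standard Gaussian, while the law of $A$ is unchanged. Take $\delta=t^2u^2/m$ and
$$g^*=\frac{\sqrt m}{tu}(Z_{t+\delta}-Z_t-\delta Y).$$
Then $g^*$ is $-u\xi$ plus independent standard Gaussian noise. Given the past, its density relative to the standard Gaussian law is $g\mapsto\langle e_g\rangle$. Bayes' formula and Lemma 3 give
$$\frac{\langle\tilde Ge_{g^*}\rangle}{\langle e_{g^*}\rangle}=\langle G\rangle_{t+\delta}-\langle G\rangle_t=-u\,a\cdot(g^*+u\bar\xi)+o_P(1).$$
By (2.6), the density is bounded away from zero in probability under the standard Gaussian law. So the same expansion holds with $g$ in place of $g^*$. This proves (2.7) for Gaussian $g$.

We upgrade this to conditional $L^2$ convergence. Write $R_u(g)=\int e_g\,d\nu$. Hölder's inequality gives
$$\mathbb E_g|\langle\tilde Ge_g\rangle|^{3/2}\le\Big(\mathbb E_g\frac{\langle\tilde Ge_g\rangle^2}{\langle e_g\rangle}\Big)^{3/4}\big(\mathbb E_g\langle e_g\rangle^3\big)^{1/4}.$$
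The first bracket has mean $\mathbb E(\langle G\rangle_{t+\delta}-\langle G\rangle_t)^2=O(1)$. The second is at most $\langle e^{3u^2|\xi|^2}\rangle=O_P(1)$. The finite difference in $\nu$ also has $L^{3/2}(g)$ norm $O_P(1)$. Since $R_u=o_P(1)$, it follows that $\|R_u\|_{L^{5/4}(g)}=o_P(1)$ for every $u$.

The Ornstein–Uhlenbeck operator with correlation $1/2$ sends $R_{2u}$ to $R_u$. By Nelson's theorem [13] it is a contraction from $L^{5/4}$ to $L^2$. Expanding in Hermite polynomials, we conclude that
$$\sum_{k\in\mathbb N^m}\frac{K^{|k|}}{k!}\Big(\int\xi^k\,d\nu\Big)^2=o_P(1)\qquad\text{for every fixed }K>0.\tag{2.8}$$

**(3) A general column.** In $e_g$, replace the $j$th factor by
$$1+\lambda_jg_j+\lambda_j^2(g_j^2-1)/2,$$
and call the resulting product $q_g$. Both factors have mean one and lie within $C|\lambda_j|$ of one in $L^2$. They differ by at most $C|\lambda_j|^3$ in $L^2$. Expanding both products into orthogonal terms indexed by subsets $T$ of the coordinates gives, for flat $\xi$,
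$$\|e_g-q_g\|_{L^2(g)}^2\le\max_j\lambda_j^4\sum_T|T|^2\prod_{j\in T}C\lambda_j^2=O(m^{-1.8}).$$
Hence $\int(e_g-q_g)\,d\nu=o_P(1)$.

The functions $g_j$ and $(g_j^2-1)/2$ are centered and have a bounded covariance matrix. Independence therefore gives
$$\mathbb E_g\Big(\int q_g\,d\nu\Big)^2\le\sum_{k\in\{0,1,2\}^m}(Cu^2)^{|k|}\Big(\int\xi^k\,d\nu\Big)^2.$$
This is $o_P(1)$ by (2.8). Thus (2.7) holds for general $g$.

**(4) Conclusion.** Put $\varepsilon=u^2(|\xi|^2-t)/2$. Outside the negligible event,
$$e^{-ug\cdot\xi}=e^{u^2t/2}\,e^\varepsilon e_g(\xi)\,(1+O(m^{-0.9})).$$
Apply (2.6) to $H=e^\varepsilon$ and to $H=\tilde G(e^\varepsilon-1)$. The second choice is bounded in $L^2$, and its posterior mean is $u^2\Theta/2+o_P(1)$. Together with (2.7), this proves both expansions in probability.

Given $\tau$, the variable $\zeta$ converges in law to $\mathcal N(0,1/\tau)$ by Lindeberg's theorem, and it has bounded exponential moments. Since $L(u)\ge0$ and $\mathbb EL(u)=1$, the first expansion also holds in $L^1$. ∎

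## 3 Distribution of the norm given the projection

Write $F=\sum_{i\le n}f(x_i)$ and $\hat F=\mathbb E[F\mid S,Y]$. No estimator based on the sketch has smaller mean square error than $\hat F$.

We will use the following observation twice. For $\sigma$-fields $\mathcal F\subset\mathcal G$,
$$\mathbb E\big|\mathbb E[F\mid\mathcal G]-\mathbb E[F\mid\mathcal F]\big|^2=\mathbb E\operatorname{Var}(F\mid\mathcal F)-\mathbb E\operatorname{Var}(F\mid\mathcal G).\tag{3.1}$$
Suppose the right side is at most $\varepsilon n$, and the conditional characteristic function of the normalized error given $\mathcal G$ is close to a constant. By the tower property the same holds for $\mathcal F$, with an additional $L^1$ error of at most $|\omega|\sqrt\varepsilon$ at frequency $\omega$.

### 3.1 Conditional CLT for a noisy projection

**Theorem 1.** *Let $\Delta>0$ and $m/n\to\alpha\in(0,\infty)$, with $(\alpha,\Delta)$ regular. For every $f\in L^2(\mu)$ and $\omega\in\mathbb R$,*
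$$\frac1n\mathbb E(F-\hat F)^2\to V(f),\qquad\mathbb E\big[e^{i\omega(F-\hat F)/\sqrt n}\,\big|\,S,Y\big]\to e^{-\omega^2V(f)/2}\ \text{ in probability}.$$
*If $D=0$, then $c_f=0$ for every $f$, and the quotient in (1.3) is read as zero.*

**Remarks.** The theorem includes embeddings, where $\alpha>1$. Combined with the classical central limit theorem for $F$, it shows that
$$n^{-1/2}\big(\hat F-\mathbb EF,\ F-\hat F\big)$$
converges to two independent Gaussians, with variances $\operatorname{Var}f-V(f)$ and $V(f)$. For $\sigma>0$, the fraction of the norm's variance that survives is therefore $1-V(x^2)/\sigma^2$.

There is also a statistical consequence. For bounded centered $f$, replace $\mu$ by the law proportional to $e^{hf/\sqrt n}\mu$. The likelihood ratio of the sketch is $\langle e^{hF/\sqrt n}\rangle/\mathbb Ee^{hF/\sqrt n}$. Exponential moments are bounded, so its logarithm is
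$$h\hat F/\sqrt n-\tfrac12h^2\big(\operatorname{Var}f-V(f)\big)+o_P(1).$$
Thus learning the entry law from one sketch is locally asymptotically normal, with explicit Fisher information $\operatorname{Var}f-V(f)$.

**Proof.** Replacing $f$ by $f_1$ changes $(F-\hat F)/\sqrt n$ by at most $\|f-f_1\|_{L^2(\mu)}$ in $L^2$. We may therefore assume that $f$ is bounded and centered. We first work in a window $J$. Put
$$G=\sqrt m\,e^{i\omega F/\sqrt m},\qquad\psi=\langle G\rangle/\sqrt m,$$
and let $Q$ be either of the weights $e^{-i\omega\langle F\rangle/\sqrt m}$ and $\overline\psi$.

Following the cavity method [16], add an entry $x$ with column $g$. Mark objects of the enlarged system by $+$, so that $Y^+=Y+xg/\sqrt m$. The posterior law of the new entry is
$$\pi(dx')\propto L(x-x')\,\mu(dx').$$
If this entry is also fixed at $x'$, the posterior mean of $G^+$ is
$$\Phi(x')=e^{i\omega f(x')/\sqrt m}\big(\sqrt m\,\psi+\phi(x-x')\big).\tag{3.2}$$
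From now on $x'$ is drawn from $\pi$. We establish four properties.

**(1) One entry has bounded influence:**
$$\mathbb E|\Phi(x')-\Phi(x)|^2=O(1),\qquad Q^+-Q=o_P(1).$$

For fixed $t$, let $w_n=\mathbb E|G-\langle G\rangle|^2$ in the system with $n$ entries. Revealing the last entry of the enlarged system leaves the original system, with $G$ multiplied by a known number of modulus one. Hence
$$\mathbb E\big[|\Phi(x)-\langle G^+\rangle^+|^2\,\big|\,n,t\big]=w_{n+1}-w_n.$$
These differences sum to at most $m$, so their average over the window is $O(1)$. The same argument applies to $F$. Both assertions follow. This telescoping is a version of the pinning argument of [12].

**(2) The two response terms have the same mean:**
$$\mathbb E[Q(\Theta-\Pi)\mid\beta,t]\to0\quad\text{in }L^1.$$

Differentiation in $Y$ gives
$$\nabla\log p=-\sqrt m\,\bar\xi,\qquad\operatorname{div}a=-\sqrt m\,(\Theta-2\Pi),\qquad|\nabla Q|\le|a|+|\omega|\,|\operatorname{Cov}(F,\xi)|.$$
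The integral of $\operatorname{div}(pQa)$ vanishes. So the conditional mean above equals $m^{-1/2}\,\mathbb E[\nabla Q\cdot a\mid\beta,t]$, which is $O(m^{-1/2})$ in $L^1$ by (2.1). The same holds in the enlarged system.

**(3) The new entry sees the scalar channel.**

Pass to a subsequence along which
$$\mathcal B=(\beta,t,\tau,Q,\psi,\Theta,\Pi),\qquad\zeta,\qquad a\cdot g,\qquad x,\qquad x'$$
converge jointly in law. We keep the same letters for the limits and write $\eta$ for the limit of $a\cdot g$. Since $\bar\xi$ is flat, $\zeta=z/\sqrt\tau$ with $z$ standard Gaussian and independent of $\mathcal B$.

For smooth $h$ with bounded derivatives, Taylor expansion in each $g_j$ gives, before the limit,
$$\mathbb E_g[(a\cdot g)h(\zeta)]=\Pi\,\mathbb E_gh'(\zeta)+O\Big(\sum_j|a_j|\bar\xi_j^2\Big).$$
Consequently $\mathbb E[\eta\mid\mathcal B,z]=\sqrt\tau\,\Pi z$.

Put $y=x+\sqrt\tau z$ and $u=x-x'$. As a function of $x'$, the expression $e^{-u\zeta-u^2/2\tau}$ is proportional to $e^{-(y-x')^2/2\tau}$. By Lemma 4, in the limit $x'$ is drawn from the scalar posterior given $y$, independently of everything else.

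The densities $d\pi/d\mu$ and their limit all have mean one, so they are uniformly integrable. The second expansion of Lemma 4 holds by Fubini's theorem when $x'\sim\mu$ is independent. It therefore also holds when $x'\sim\pi$. By (3.2), the limit of $\Phi(x')-\Phi(x)$ is
$$i\omega\psi\,(f(x')-f(x))-u\eta+\frac{u^2}2(\Theta-2\Pi).\tag{3.3}$$

On the limit space define
$$\Psi=\mathbb E[Q\psi\mid\beta,t],\qquad\theta=-\frac\tau2\,\mathbb E[Q\Theta\mid\beta,t]=-\frac\tau2\,\mathbb E[Q\Pi\mid\beta,t].$$
The last equality is property (2). We have $|\Psi|\le1$ and, by (2.5), $|\theta|\le\tau t$. These bounds do not depend on the size of the window.

Let $z'=(y-x')/\sqrt\tau$, so that $2\sqrt\tau zu+u^2=\tau(z'^2-z^2)$. Given $(\beta,t,x,z,x')$, the mean of $Q$ times (3.3) is then
$$i\omega\Psi\,(f(x')-f(x))+\theta\,(z'^2-z^2).$$

Take $(k,w)=(f,1)$ or $(k,w)=(\mathrm{id},\zeta)$. Before the limit,
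$$\mathbb E\big[Q^+w\operatorname{Cov}^+(k(x),G^+)\big]=\mathbb E\Big[Q^+w\Big(k(x')-\int k\,d\pi\Big)\big(\Phi(x')-\Phi(x)\big)\Big].$$
The last three factors are bounded in $L^8$, $L^4$ and $L^2$ respectively, so the integrand is uniformly integrable. Also $\int k\,d\pi$ converges to the scalar posterior mean, by Lemma 4 and dominated convergence. Hence
$$\mathbb E\big[Q^+w\operatorname{Cov}^+(k(x),G^+)\big]\longrightarrow\mathbb E\big[w\operatorname{Cov}\big(k(x),\,i\omega\Psi f(x)+\theta z^2\bigm|y\big)\big].\tag{3.4}$$
On the right, scalar quantities are computed with $(\beta,t)$ fixed.

**(4) Two linear equations hold along the subsequence:**
$$\mathbb E\Big[\frac Qn\operatorname{Cov}(F,G)\Big]\to\mathbb E[i\omega\Psi v_f+\theta c_f],\qquad\mathbb E[i\omega\Psi c_f+\theta D]=0.\tag{3.5}$$
Here $v_f,c_f,D$ are evaluated at $(1/\beta,1/t)$.

The first equation follows from (3.4) with $(k,w)=(f,1)$ and exchangeability of the columns. Shifting $n+1$ to $n$ changes the window average of a bounded quantity by $O(1/m)$.

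For the second, let $g^{(i)}$ be the columns of $S^+$. By the definition of $a^+$,
$$\sum_{i\le n+1}\operatorname{Cov}^+(x_i,G^+)\,g^{(i)}=-\frac mt\,a^+.$$
Multiply by $Q^+$, take the inner product with the true residual $\xi$, and average. Given the enlarged observation, the mean of $\xi$ is $\bar\xi^+$. Given also $x$, it is $\bar\xi$. Exchangeability and property (2) therefore yield
$$\mathbb E\big[Q^+\zeta\operatorname{Cov}^+(x,G^+)\big]=-\mathbb E\Big[\frac m{(n+1)t}\,Q^+\Pi^+\Big]\longrightarrow\mathbb E\,\frac{2\theta}{\beta t\tau}.\tag{3.6}$$

To evaluate the same limit from (3.4), let bars denote conditional means given $y$. For $h=f(x)$ or $h=z^2$, Gaussian integration by parts in $z$ at fixed $x$ gives
$$\mathbb E[z(z-\bar z)(h-\bar h)]=\mathbb E\operatorname{Cov}(z,\partial_zh\mid y).$$
The derivatives of $\bar z$ and $\bar h$ drop out because they are functions of $y$. Thus
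$$\mathbb E[z\operatorname{Cov}(z,f(x)\mid y)]=c_f,$$
$$\mathbb E[z\operatorname{Cov}(z,z^2\mid y)]=\mathbb E\operatorname{Var}(z^2\mid y)-2\,\mathbb E\operatorname{Var}(z\mid y)=D-\frac2{\beta t\tau},$$
where the last step uses (1.2). Since $x=y-\sqrt\tau z$, the right side of (3.4) is
$$-\mathbb E\Big[i\omega\Psi c_f+\theta\Big(D-\frac2{\beta t\tau}\Big)\Big].$$
Comparison with (3.6) proves the second equation.

**Solving the equations.** Let $J$ shrink to the regular point $(1/\alpha,1/\Delta)$. Write $\approx$ when a difference vanishes after taking first $\limsup_m$ of its modulus and then this limit. Because $\Psi$ and $\theta$ stay bounded, we may freeze the coefficients in (3.5) at $(\alpha,\Delta)$.

If $D\ne0$, we eliminate $\mathbb E\theta$. If $D=0$, take $Q=\overline\psi$ and a small $\omega\ne0$. Then $\mathbb E|\psi|^2\ge1-\omega^2\mathbb EF^2/m\ge1/2$, so the second equation forces $c_f=0$. As the subsequence was arbitrary, in both cases
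$$\frac1m\mathbb E[Q\operatorname{Cov}(F,G)]\approx\frac{i\omega V(f)}\alpha\,\mathbb E[Q\psi].$$

Let $\chi(\omega)=\langle e^{i\omega(F-\langle F\rangle)/\sqrt m}\rangle$. The two choices of $Q$ give
$$(\mathbb E\chi)'\approx-\frac{\omega V(f)}\alpha\,\mathbb E\chi,\qquad(\mathbb E|\chi|^2)'\approx-\frac{2\omega V(f)}\alpha\,\mathbb E|\chi|^2.$$
All terms are uniformly bounded on compact sets of $\omega$. Integrating from $\chi(0)=1$, we obtain
$$\mathbb E\big|\chi(\omega)-e^{-\omega^2V(f)/2\alpha}\big|^2\approx0.$$
Since $\mathbb E(F-\langle F\rangle)^4=O(m^2)$, we also have $m^{-1}\mathbb E(F-\langle F\rangle)^2\approx V(f)/\alpha$.

**Removing the window.** The mean square error is nondecreasing in $n$ and nonincreasing in $t$. For large $m$, the error of the given system thus lies between its averages over the windows
$$[\alpha^{-1}-2\varepsilon,\alpha^{-1}-\varepsilon]\times[\Delta^{-1},\Delta^{-1}+\varepsilon]\quad\text{and}\quad[\alpha^{-1}+\varepsilon,\alpha^{-1}+2\varepsilon]\times[\Delta^{-1}-\varepsilon,\Delta^{-1}].$$
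Letting $\varepsilon\to0$ proves the first assertion of the theorem. Systems in the first window are obtained from the given one by revealing entries and reducing noise. So (3.1) proves the second assertion. ∎

### 3.2 Removing the noise

**Theorem 2.** *Suppose $\mu$ has a bounded continuous density that is at least $ce^{-Cx^2}$ for some $c,C>0$. Let $\Delta=0$ and $m/n\to\alpha\in(0,1)$, with $(\alpha,0)$ regular. Then $D>0$, and both limits of Theorem 1 hold for $\hat F=\mathbb E[F\mid S,SX]$.*

**Remarks.** The hypothesis covers finite Gaussian mixtures, Laplace and logistic laws, and Student laws with four moments. The potential has a minimizer, because
$$I(\tau)\ge-\log\|\mu\|_\infty-\tfrac12\log(2\pi e\tau),\qquad I(\tau)\ge0.\tag{3.7}$$
Here $\|\mu\|_\infty$ is the supremum of the density. So only countably many $\alpha\in(0,1)$ are excluded.

**Proof.** We first show that the denominator is positive. We then place the exact sketch between two noisy ones.

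**(1) Positivity.** Consider any entry law with a density and a regular point with $\Delta>0$. Put
$$\ell=\mathbb E[z^2\mid y]-1,\qquad\ell_f=\mathbb E[f(x)\mid y]-\mathbb Ef.$$
Independence of $x$ and $z$ gives $c_f=-\mathbb E\,\ell\ell_f$. If $q$ is the density of $y$, then $\ell=\tau q''/q$, which is not identically zero.

The functions $\ell_f$ are dense among the centered square-integrable functions of $y$. Indeed, if such a function $h$ is orthogonal to all of them, then $\mathbb E[h(y)\mid x]=0$. The two-sided Laplace transform of $h(y)e^{-y^2/2\tau}$ then vanishes on a set of positive measure, so $h=0$.

Hence some $c_f$ is nonzero, and Theorem 1 implies $D\ne0$. It also implies
$$0\le\operatorname{Var}f-V(f)=\|\ell_f\|_2^2+c_f^2/D.$$
If $D<0$, letting $\ell_f\to\ell$ gives $D\le-\|\ell\|_2^2$. But (1.2) gives
$$D+\|\ell\|_2^2=2+2\alpha-4\,\mathbb E\operatorname{Var}(z\mid y)>0,$$
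since $\mathbb E\operatorname{Var}(z\mid y)$ is less than $1$ and at most $\alpha$. Therefore $D>0$. Now $V(f)\ge0$ implies
$$D\operatorname{Var}f\ge c_f^2.\tag{3.8}$$

Let $\Delta\downarrow0$ through regular values. By (3.7), the minimizers converge to the minimizer at $\Delta=0$. Inequality (3.8) passes to the limit, where again some $c_f$ is nonzero. Thus $D>0$ also without noise.

**(2) Upper bound.** Adding noise increases the mean square error. Theorem 1 and the limit just taken give
$$\limsup\frac1n\mathbb E(F-\hat F)^2\le V(f).$$

**(3) Lower bound.** By $L^2$ approximation, assume that $f$ is bounded and Lipschitz. Fix $0<\varepsilon<1-\alpha$. Let $\mu_0$ be $\mu$ conditioned on an interval $[-R,R]$ of mass at least $1-\varepsilon/2$. For sufficiently small $\kappa\in(0,\varepsilon)$,
$$(1-\varepsilon)\,\mu_0*\mathcal N(0,\kappa)\le\mu.$$
On $[-2R,2R]$ this follows from continuity and positivity of the density. Outside, it follows from the assumed lower bound.

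We may therefore generate each entry as $x_i^0+\sqrt\kappa\,\gamma_i$ with probability $1-\varepsilon$, where $x_i^0\sim\mu_0$ and $\gamma_i$ is standard Gaussian. Otherwise we draw it from a remainder law. Reveal the positions and values of all remainder entries. What is left of the sketch is
$$A_0X^0+\sqrt\kappa\,A_0\gamma,$$
where $A_0$ has limiting aspect ratio $\alpha_0=\alpha/(1-\varepsilon)<1$.

By the Bai–Yin theorem [1], the least eigenvalue of $A_0A_0^T$ tends to $(\alpha_0^{-1/2}-1)^2$. Choose
$$0<\Delta_0<\kappa(\alpha_0^{-1/2}-1)^2$$
so that $(\alpha_0,\Delta_0)$ is regular for $\mu_0$. With probability tending to one, we can write
$$\sqrt\kappa\,A_0\gamma=\sqrt{\Delta_0}\,W+W',$$
where, given $A_0$, the vectors $W,W'$ are independent Gaussians and $W$ is standard. Reveal $W'$ as well. On the exceptional event reveal everything; by the fourth moment bound, this affects the mean square error by $o(n)$.

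Call the resulting $\sigma$-field $\mathcal G$. It contains $(S,SX)$, and the information it carries about $X^0$ is the noisy sketch $A_0X^0+\sqrt{\Delta_0}\,W$. Theorem 1 applies to this sketch, since centering and rescaling $\mu_0$ is only a change of units.

Replacing $f(x_i)$ by $f(x_i^0)$ at the unrevealed positions changes $F-\mathbb E[F\mid\mathcal G]$ by $O(\sqrt{n\kappa})$ in $L^2$. Up to this error, $(F-\mathbb E[F\mid\mathcal G])/\sqrt n$ therefore satisfies both limits of Theorem 1 with variance
$$(1-\varepsilon)\,V_{\mu_0,\alpha_0,\Delta_0}(f).$$

Let $\varepsilon\to0$. Then $\mu_0\to\mu$ in total variation, with uniformly bounded densities and second moments. The potentials converge locally uniformly, and (3.7) keeps their minimizers in a compact subset of $(0,\infty)$. The minimizers thus converge to $\tau$, and the scalar quantities in (1.3) converge. Since $D>0$, the displayed variance tends to $V(f)$.

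This matches the upper bound. The conditional central limit theorem follows from (3.1). ∎

### 3.3 Two examples

**Gaussian entries.** This case gives an independent check of (1.3). Take $f(x)=x^2$ and put $q=\tau/(1+\tau)$. Then
$$v_f=4q-2q^2,\qquad c_f=-2q(1-q),\qquad D=2\alpha-2(1-q)^2,$$
so
$$V(f)=4q-\frac{2\alpha q^2}{\alpha-(1-q)^2}.$$
Without noise, $q=1-\alpha$ and $V(f)=2(1-\alpha)$, in agreement with $\operatorname{Var}\chi^2_{n-m}=2(n-m)$. The decoupled guess would be $2(1-\alpha^2)$.

**Strong compression.** Suppose the hypotheses of Theorem 2 hold and $\mu$ has all moments. Let $\alpha\to0$ through regular values. The conditional entropy of $x$ given $y$ is at least $-\log\|\mu\|_\infty+\frac12\log\frac\tau{1+\tau}$. Hence $\mathbb E\operatorname{Var}(z\mid y)\ge c/(1+\tau)$, and (1.2) forces $\tau\to\infty$.

Put $s=\tau^{-1/2}$ and $\kappa_3=\mathbb Ex^3$. Taylor expansion of the scalar posterior gives, in $L^2$,
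$$\mathbb E[x^2\mid y]=1+s\kappa_3z+s^2\Big(\kappa_3x+\frac{\sigma^2}2(z^2-1)\Big)+O(s^3).$$
Up to errors $O(s^3)$, we find
$$\alpha=s^2,\qquad v_f=\sigma^2-s^2\kappa_3^2,\qquad c_f=-s^2\sigma^2,\qquad D=2s^2.$$
The surviving fraction of the variance is therefore
$$1-\frac{V(x^2)}{\sigma^2}=\alpha\Big(\frac{\sigma^2}2+\frac{\kappa_3^2}{\sigma^2}\Big)+o(\alpha).$$
Compare this with (1.1). To first order in $\alpha$, the best affine function of $\|SX\|^2$ extracts all the recoverable variance if and only if $\mathbb Ex^3=0$. In that case the whole first-order term comes from the correction $c_f^2/D$.

## 4 DiscussionThree questions remain open.

First, the theorems say nothing at parameters where $\mathcal R$ has several minimizers. These are the first-order phase transitions of the estimation problem, and the limiting variance may jump there.

Second, the proof gives no rate of convergence, because it averages over a window and then uses monotonicity. It also gives no efficient algorithm for computing $\hat F$.

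Third, the lower bound on the density in Theorem 2 is used only to extract Gaussian noise from the entries. We expect that it can be removed.

**Conjecture.** *Theorem 2 holds for every entry law with a bounded density and finite fourth moment.*

For uniform entries, this would determine the fluctuations of the norm on a random affine section of the cube. Steps (1) and (2) of the last proof already give the upper bound $V(f)$ on the limiting conditional variance in this generality.

## References

1. Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21, 1993.
2. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* 116, 2019.
3. J. Barbier, N. Macris, M. Dia and F. Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. *IEEE Trans. Inform. Theory* 66, 2020.
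4. L. H. Dicker. Variance estimation in high-dimensional linear models. *Biometrika* 101, 2014.
5. J. Duan, I. Popescu and H. Matzinger. Invariance principle of random matrix for the norm. arXiv preprint, 2021.
6. A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68, 2022.
7. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.
8. Z. Fan, J. Ko, B. Loureiro, Y. M. Lu and Y. Shen. Dynamical mean-field analysis of adaptive Langevin diffusions: replica-symmetric fixed point and empirical Bayes. arXiv preprint, 2025.
9. D. Guo and S. Verdú. Randomly spread CDMA: asymptotics via statistical physics. *IEEE Trans. Inform. Theory* 51, 2005.
10. W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
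11. S. Lee, N. Deb and S. Mukherjee. CLT in high-dimensional Bayesian linear regression with low SNR. arXiv preprint, 2025.
12. A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommun.* 19, 2008.
13. E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.
14. G. Reeves and H. D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* 65, 2019.
15. P. Sao. Exact limits of random projections for preserving geometry: distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models. arXiv:2609.02155, 2026.
16. M. Talagrand. *Mean Field Models for Spin Glasses, Volume I.* Springer, 2011.
17. T. Tanaka. A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. *IEEE Trans. Inform. Theory* 48, 2002.
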